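\documentclass[pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Ui}{U_{\rm init}}
\newcommand{\Ue}{U_{\rm end}}

\begin{document}

\title{Zero-variance Jarzynski estimator for smooth targets with a sign-changing virtual mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Hamiltonian Jarzynski estimator obtains a partition function from deterministic trajectories driven by a potential and a scalar virtual mass. It is known to reach zero variance for harmonic targets. We prove that zero variance can be reached, in any dimension and any prescribed time, for all smooth initial and target potentials that are bounded below and normalizable. For this the virtual mass is given two freedoms: its reciprocal may vanish and change sign during the process, and the final kinetic energy is evaluated with a position-dependent mass matrix. The result rests on an exact controllability theorem. Smooth Hamiltonians $a(t)|p|^2/2+U(q;t)$, with $a$ of either sign, generate on the whole phase space every point transformation and the final map of every Hamiltonian flow whose vector field grows at most linearly. We also show that the second freedom cannot be omitted. With a constant final mass and a standard Gaussian start, zero variance excludes all multimodal targets and all centrally symmetric targets other than Gaussians. Our protocols are built from a transport map, so the result concerns existence and gives no bound on the computational cost.
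\end{abstract}

\maketitle

\section{Introduction}
Free energies in statistical mechanics and model evidences in inference are both determined by a partition function,
\begin{equation}
Z=\int_{\R^N}e^{-\Ue(q)}\,dq,
\end{equation}
where the inverse temperature has been set to one. The Jarzynski equality \cite{Jarzynski1997} expresses it through the work $W$ done in a process that starts from an equilibrium state with partition function $Z_0$:
\begin{equation}
\langle e^{-W}\rangle=e^{-\Delta F}=Z/Z_0.
\label{eq:JE}
\end{equation}
The average converges slowly when $W$ fluctuates. Ideally $W=\Delta F$ on every trajectory, and a single trajectory gives $Z$.

This ideal is attainable if one may apply an arbitrary map to the configurations \cite{Jarzynski2002} or add an arbitrary flow field to the dynamics \cite{VJ2008}. Lee and Jarzynski \cite{Lee2026} attain it by redefining the work instead, provided that the process ends in equilibrium and its evolving density is known. Ishida and Hasegawa \cite{IH} proposed a more constrained method, the Hamiltonian Jarzynski estimator (HJE). It attaches a virtual momentum $p$ to $q$ and controls only a potential $U(q;t)$ and a scalar mass $m(t)$. They found zero variance for translations and scalings of a harmonic well. They also observed that a virtual mass need not be physically feasible, and suggested its time dependence as a way to extend the method. This raises the question of whether zero variance is special to harmonic wells or is available for the multimodal targets that motivate the method.

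The difficulty is that $W=\Delta F$ is an identity between functions of $2N$ variables, whereas the potential depends on $N+1$ variables. This overdetermination is discussed for the Liouville equation in Ref.~\cite{Borzi2026}. Exact potentials are known for scale-invariant driving \cite{Deffner2014} and, when $N=1$, for one chosen energy shell \cite{JDPS2017}. For general maps, the closest results concern approximation. Compositions of shears are dense among Hamiltonian maps \cite{Turaev2003,BT2022}. Kazandjian, Pozzoli, and Sigalotti \cite{KPS2025} deduced that potential forces, acting on a particle of unit mass, approximate every Hamiltonian diffeomorphism on compact sets in arbitrarily short time; see also Ref.~\cite{BP2026}. The exact controllability theorem of Agrachev and Caponigro \cite{AC2009} uses controls that depend on the full state. Zero variance needs an exact identity on the unbounded phase space, with forces that do not depend on $p$.

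In this paper, we obtain such an identity by allowing the inverse mass $a(t)=1/m(t)$ to take all real values. A smooth $a$ and a smooth potential then realize exactly every point transformation, as well as the final map of every Hamiltonian flow with a linearly bounded vector field. If the final kinetic energy is measured with a position-dependent mass, this gives zero variance for all smooth, normalizable potentials that are bounded below. We also prove two limitations. A constant final mass is not sufficient, and for $N=1$ some canonical transformations are generated by no protocol.

\section{Method}
Throughout, smooth means $C^\infty$, $z=(q,p)\in\R^{2N}$, and a canonical transformation is a smooth symplectic diffeomorphism of $\R^{2N}$. We consider
\begin{equation}
H(q,p;t)=\tfrac12a(t)|p|^2+U(q;t),\qquad \dot q=a(t)p,\qquad \dot p=-\nabla U(q;t).
\label{eq:H}
\end{equation}
A \emph{protocol} is a pair of smooth real functions, $a$ on $[0,\tau]$ and $U$ on $\R^N\times[0,\tau]$, whose flow maps $\phi_t$ are diffeomorphisms of $\R^{2N}$ for all $t\in[0,\tau]$. We call $\phi_\tau$ its \emph{final map}. A negative $a$ is unphysical, but in a simulation it only changes the sign of the position update.

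We draw $z$ from the canonical distribution of $H_0=|p|^2/2+\Ui(q)$. Given a smooth field $M(q)$ of positive definite matrices, we set
\begin{equation}
H_M(q,p)=\Ue(q)+\tfrac12p^\top M(q)^{-1}p+\tfrac12\log\det M(q),\qquad W=H_M(\phi_\tau z)-H_0(z).
\label{eq:W}
\end{equation}
Since $\phi_\tau$ preserves volume and $\int e^{-H_M}dz=(2\pi)^{N/2}Z$, Eq.~\eqref{eq:JE} holds for every protocol and every $M$. The HJE of Ref.~\cite{IH}, with $m(0)=1$, is the case $a>0$ and $M=m(\tau)I$. The matrix $M$ enters only the final evaluation and has no effect on the trajectories. Position-dependent momentum covariances are familiar from Riemannian Hamiltonian Monte Carlo \cite{GC2011} and from the encoders of neural Hamiltonian flows \cite{Toth2020,Souveton2026}.

A protocol is \emph{flat} if $a$ and $U$ vanish to infinite order at $t=0$ and $t=\tau$. A map is \emph{realizable} if it is the final map of a flat protocol. The substitution $H(z;t)\to cH(z;ct)$ shows that this property does not depend on $\tau$. Flat protocols can be concatenated, and $-H(z;\tau-t)$ generates the inverse map. Hence the realizable maps form a group.

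We write $X_G=(\partial_pG,-\partial_qG)$, denote its time-one map by $e^G$, and write compositions as products. A smooth pulse in $U$ alone, or in $a$ alone, realizes a \emph{kick} or a \emph{drift}:
\begin{equation}
K_f(q,p)=(q,p-\nabla f(q)),\qquad D_s(q,p)=(q+sp,p).
\end{equation}
Consequently $e^{g(q+sp)}=D_{-s}K_gD_s$ is realizable. So is $J(q,p)=(p,-q)$, which equals $K_fD_1K_f$ for $f=|q|^2/2$. We use $\|\cdot\|_k$ for the largest supremum norm of a derivative of order at most $k$.

\section{Theoretical analysis}
We first state the main results. We then construct protocols for bounded momenta, localize them by scaling, and extend them to the whole phase space.

\subsection{Zero variance}
\begin{theorem}\label{thm:zero}
Let $N\ge1$ and $\tau>0$. Let $\Ui$ and $\Ue$ be smooth and bounded below, with $Z_0,Z<\infty$. There are a smooth positive definite field $M$ and a protocol, with $a$ allowed to change sign, such that
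\[
a(0)=a(\tau)=1,\qquad U(q;0)=\Ui(q),\qquad U(q;\tau)=\Ue(q),
\]
and $W=\Delta F$ for every initial state. The final position has exactly the density $e^{-\Ue}/Z$.
\end{theorem}

Call a subset of phase space \emph{narrow} if its part over each bounded set of positions is bounded. An example is the cone $\Gamma=\{|p|\le|q|\}$. A diffeomorphism $T$ of $\R^N$, with Jacobian matrix $T'$, defines the \emph{point transformation}
\begin{equation}
\widehat T(q,p)=\bigl(T(q),\,T'(q)^{-\top}p\bigr).
\end{equation}

\begin{theorem}\label{thm:real}
The following canonical transformations, and all finite products of them, are realizable with $a$ allowed to change sign:
\begin{enumerate}
\item[(i)] those equal to the identity outside a narrow set;
\item[(ii)] the time-one maps of smooth Hamiltonians $G(z;t)$ with $|\nabla G|\le C(1+|z|)$;
\item[(iii)] the maps $\widehat T$ for all smooth diffeomorphisms $T$ of $\R^N$.
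\end{enumerate}
\end{theorem}

Parts (i) and (iii) impose no bounds on derivatives at infinity. Part (ii) shows that any momentum-dependent driving with a linearly bounded vector field can be replaced by a protocol with the same final map, on all energy shells at once.

\begin{proof}[Proof of Theorem~\ref{thm:zero} from Theorem~\ref{thm:real}]
Two smooth positive probability densities on $\R^N$ are related by a diffeomorphism. This is the finite-volume case of the theorem of Greene and Shiohama \cite{GS1979}; for $N=1$ one matches the distribution functions. Thus there is a $T$ with
\begin{equation}
e^{-\Ue(T(q))}\,|\det T'(q)|/Z=e^{-\Ui(q)}/Z_0.
\label{eq:T}
\end{equation}
Realize $\widehat T$ during $[\tau/3,2\tau/3]$. During $[0,\tau/3]$ use $\gamma(t)H_0$, where $\gamma$ is smooth, equals one near $0$, vanishes near $\tau/3$, and has integral zero. The flow of $H_0$ is complete because $\Ui$ is bounded below, and this stage runs it for total time zero. Use the mirror image of this stage, with $\Ue$, during $[2\tau/3,\tau]$. The boundary conditions hold, and $\phi_\tau=\widehat T$.

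Set $M(T(q))=(T'(q)T'(q)^\top)^{-1}$. The kinetic terms in Eq.~\eqref{eq:W} cancel, which leaves the generalized work of Ref.~\cite{Jarzynski2002},
\[
W=\Ue(T(q))-\Ui(q)-\log|\det T'(q)|.
\]
Both assertions now follow from Eq.~\eqref{eq:T}.
\end{proof}

\subsection{Bounded momenta}
\begin{proposition}\label{prop:local}
Let $\Psi$ be the time-one map of a smooth, compactly supported, time-dependent Hamiltonian, and let $P>0$. There is a flat protocol, with $\int a\,dt=0$ and compactly supported $U$, whose final map equals $\Psi$ on $\{|p|\le P\}$.
\end{proposition}

The proof is given in Appendices~\ref{app:word} and \ref{app:local}. It starts from the mechanism of the plasma echo \cite{Gould1967}. Two kicks with wave vectors $\xi-\ell/s$ and $\ell/s$, separated by a short drift $s$, combine to give the phase
\begin{equation}
(\xi-\ell/s)\cdot q+(\ell/s)\cdot(q+sp)=\xi\cdot q+\ell\cdot p.
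\label{eq:echo}
\end{equation}
Commutators of such kicks therefore produce every Fourier mode in phase space. We correct the remaining error repeatedly with commutators, as in the Solovay--Kitaev algorithm \cite{DN2006}, and control the loss of derivatives by the Nash--Moser method \cite{Hamilton1982}.

To fit infinitely many corrections into one smooth protocol, the drifts must decrease faster than every inverse power of their number. By Eq.~\eqref{eq:echo}, this forces very high wave numbers. We suppress the resulting errors with product formulas whose order increases without bound.

\subsection{Scaling}
The support of the potential in Proposition~\ref{prop:local} grows with $P$. A scaling removes this dependence and also makes $a$ small.

\begin{proposition}\label{prop:scale}
Let $\Omega\subset\R^N$ be open and nonempty. Let $\Psi$ be the time-one map of a smooth Hamiltonian supported in a compact set $Y\subset\Omega\times\R^N$. For all small $\mu>0$ there is a flat protocol on $[0,1]$ whose final map equals $\Psi$ on $\{|p|\le1/\mu\}$, with $U$ compactly supported in $\Omega$, $\int a\,dt=0$, and $\|a\|_k\le C_k\mu$ for every $k$.
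\end{proposition}

\begin{proof}
Translate $q$ so that $0\in\Omega$, and let $S_\mu(q,p)=(\mu q,p/\mu)$. Choose $\varphi_1\in C_c^\infty(\Omega)$ equal to $|x|^2/2$ near $\{q:(q,p)\in Y\}$. Choose $\varphi_2\in C_c^\infty(\R^N)$ equal to $|x|^2/2$ near $\{q+p:(q,p)\in Y\}$. Define
\[
Q=D_{-\mu^2}K_{f_2}D_\mu K_{f_1},\qquad f_1=\frac{1-\mu}{\mu}\varphi_1,\qquad f_2(q)=-(1-\mu)\varphi_2(q/\mu).
\]
For $(q,p)\in Y$, the first kick and drift give the position $\mu(q+p)$. The second kick gives the momentum $p/\mu$, and the last drift gives the position $\mu q$. Hence $\Xi=S_\mu^{-1}Q$ fixes $Y$ pointwise and so commutes with $\Psi$. Moreover, $\Xi$ maps $\{|p|\le1/\mu\}$ into $\{|p|\le P\}$, where $P=1+\sup|\nabla\varphi_1|+\sup|\nabla\varphi_2|$ is independent of $\mu$.

Let $(a_*,U_*)$ be the protocol of Proposition~\ref{prop:local} for this $P$, with final map $\Theta$. On $\{|p|\le1/\mu\}$ we have
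\[
Q^{-1}(S_\mu\Theta S_\mu^{-1})Q=\Xi^{-1}\Theta\Xi=\Xi^{-1}\Psi\Xi=\Psi.
\]
The factor in parentheses is generated by $\mu^2a_*(t)$ and $U_*(q/\mu;t)$. The factors $Q^{\pm1}$ consist of kicks and of opposite drifts of size at most $\mu$. For small $\mu$, all these potentials are compactly supported in $\Omega$.
\end{proof}

\subsection{Unbounded momenta}
We next push the unrealized part of a map out to large $|q|$. The corrections may then be arbitrarily strong, because each bounded region of positions sees only finitely many of them. Each correction spoils some trajectories of very large momentum, but a short drift carries these to large $|q|$ as well.

\begin{proof}[Proof of Theorem~\ref{thm:real}(i)]
Let the map be the identity outside a narrow set $Y$. Choose a smooth $\rho(q)$ with $\rho(q)\ge|p|+|q|+1$ on $Y$, and a smooth $f$ with $\partial_{q_1}f=-\rho$. Then $JK_f(Y)\subset\{|q|\ge|p|+1\}$. After conjugation by $JK_f$, it suffices to realize a map $E_1$ that is the identity on $O_1$, where
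\[
O_j=\{|q|<\max(j,c_j|p|)\},\qquad c_1=1.
\]
We construct inductively numbers $c_j>0$ and canonical transformations $E_j$ equal to the identity on $O_j$.

The set $O_j$ is open and star-shaped about the origin. Following Alexander's trick, consider $E^t(z)=E_j(tz)/t$, with $E^0=\id$. This is a smooth path of canonical transformations that fix $O_j$ pointwise, so its Hamiltonian can be chosen to vanish on $O_j$. Let
\[
B=\{|q|\le2(j+1),\ c_j|p|\le2(j+1)\}.
\]
Multiply the Hamiltonian by a compactly supported cutoff equal to one near $\bigcup_tE^t(E_j^{-1}B)$. Its time-one map $\Psi$ satisfies
\begin{equation}
\Psi^{-1}=E_j^{-1}\quad\text{on }O_j\cup B.
\label{eq:agree}
\end{equation}
The support of this Hamiltonian lies over $\Omega=\{j-1<|q|<R\}$ for some $R>j$.

Stage $j$ occupies the time interval $[1-2^{1-j},1-2^{-j}]$. In its first half we run the protocol of Proposition~\ref{prop:scale}, with final map $\Psi_j$. In its second half we run a drift $D_\sigma$, where $0<\sigma=\sigma_j\le c_j/4$. We choose first $\sigma$ and then $\mu$ so small that:
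\begin{itemize}
\item $\|a\|_j\le2^{-j}$ throughout the stage;
\item $\int|a|\,dt\le\sigma/4$ over its first half;
\item $\sigma/\mu\ge\max(4(j+1),2R)$, and $\Psi$ is supported in $\{|p|\le1/\mu\}$.
\end{itemize}
Define $E_{j+1}=D_\sigma E_j\Psi_j^{-1}D_{-\sigma}$ and $c_{j+1}=\sigma/4$. To complete the induction, we must show that $E_j\Psi_j^{-1}z=z$ whenever
\[
|q+\sigma p|<\max(j+1,\sigma|p|/4).
\]

Such a point has $|q|<j+1+\frac5{16}c_j|p|$. If it is not in $O_j$, then $c_j|p|\le|q|$, and so it is in $B$. For $|p|\le1/\mu$ we have $\Psi_j^{-1}z=\Psi^{-1}z$, and Eq.~\eqref{eq:agree} applies.

For $|p|>1/\mu$ we have $|q+\sigma p|<\sigma|p|/4$. Then $|q|<c_j|p|$, so $E_jz=z$. Also $|q+sp|\ge\sigma|p|/2>R$ for all $|s|\le\sigma/4$. The trajectory of $z$ under the protocol for $\Psi_j$ therefore never meets the potential. Its total drift is zero, so $\Psi_jz=z$.

Now concatenate all stages. Every derivative of $a$ tends to zero as $t\to1$, and $U$ vanishes on $|q|\le j-1$ from stage $j$ on. Hence both extend smoothly and flatly to $t=1$. Let $\Pi_j$ be the flow map at the start of stage $j$, and let $s_j=\sum_{i<j}\sigma_i$, which converges to some $s_\infty$. The recursion gives $E_j\Pi_j=D_{s_j}E_1$.

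For fixed $z$ and large $j$, the point $D_{s_j}E_1z$ lies in $O_j$, so it equals $\Pi_jz$. These points stay bounded, and hence the trajectory eventually feels no force. It extends to $t=1$ and ends at $D_{s_\infty}E_1z$. Thus $D_{s_\infty}E_1$ is realizable, and so is $E_1$.
\end{proof}

\subsection{Transport}
The other two classes reduce to the first by exchanging position and momentum.

\begin{proof}[Proof of Theorem~\ref{thm:real}(ii) and (iii)]
Suppose that a canonical transformation $\Phi$ agrees on the cone $\Gamma$ with a map $\Phi_*$ of class (i). Then $\Phi_*^{-1}\Phi$ is the identity outside $\{|q|<|p|\}$, so its conjugate by $J$ is of class (i). Hence $\Phi$ is realizable.

If $\Phi$ is generated by $G$, we obtain $\Phi_*$ from the Hamiltonian
\begin{equation}
G_*=\eta\bigl(|p|^2/\rho(q)^2\bigr)\,G,
\label{eq:cut}
\end{equation}
where $\eta$ is smooth, $\eta=1$ on $[0,1]$, and $\eta=0$ on $[2,\infty)$. We need a smooth $\rho>0$ such that the trajectories of $G$ from $\Gamma$ stay in $\{|p|<\rho(q)\}$ and the flow of $G_*$ is complete.

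For (ii), divide time into finitely many intervals in each of which every point $z$ moves by at most $(1+|z|)/10$. On each interval, $\rho=2\sqrt{1+|q|^2}$ has the first property. Since $|G|\le C(1+|z|^2)$ and the gradient of the cutoff is $O(1/(1+|z|))$, the vector field of $G_*$ grows at most linearly. Its flow is therefore complete.

For (iii), affine point transformations belong to class (ii), because the linear symplectic group is connected. We may thus assume $T(0)=0$ and $T'(0)=I$. Then $T_t(q)=T(tq)/t$ is a smooth isotopy from the identity to $T$, and $\min_t|T_t(q)|\to\infty$ as $|q|\to\infty$. Choose radii $r_k\to\infty$ such that the compact sets $\bigcup_tT_t(\{|q|=r_k\})$ lie in the interiors of disjoint closed spherical shells tending to infinity.

Cut off the velocity field of $T_t$ so that it is supported in these shells and unchanged near these compact sets. The resulting flow $A_t$ is complete and agrees with $T_t$ near each sphere $|q|=r_k$. Thus each factor of $T=A_1(A_1^{-1}T_1)$ is generated by a field $v(q;t)$ that vanishes near a sequence of concentric spheres with unbounded radii.

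The point transformation of such a factor is generated by $G=v(q;t)\cdot p$. Its trajectories cannot cross these spheres, so those from $\Gamma$ fill a narrow set, and a suitable $\rho$ exists. The Hamiltonian $G_*$ also vanishes near the spheres, and its support over the ball bounded by each sphere is compact. Its flow is therefore complete.
\end{proof}

\subsection{Limitations}
The position dependence of $M$ cannot be removed from Theorem~\ref{thm:zero}.

\begin{theorem}\label{thm:rigid}
Let $\Ui=|q|^2/2$, let $\Ue$ be smooth, and let $M$ be constant. If $W$ has zero variance for some protocol, then $\Ue$ has exactly one critical point. If in addition $\Ue(-q)=\Ue(q)$, then the target is Gaussian.
\end{theorem}

For $N=1$, the second assertion reflects the classical fact that a symmetric well is determined by its periods \cite{LL}. The proof for all $N$ is given in Appendix~\ref{app:rigid}.

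Nor can Theorem~\ref{thm:real} be extended to all canonical transformations. The following obstruction is derived in Appendix~\ref{app:twist}.

\begin{proposition}\label{prop:twist}
Let $N=1$, and let $\Phi$ rotate each circle $|z|=r$ by the angle $\vartheta(r^2)$, where $\vartheta$ is smooth. If $\Phi$ is the final map of a protocol, then $\vartheta(r^2)=O(r^2)$ as $r\to\infty$.
\end{proposition}

\section{Examples}
The first numerical experiment of Ref.~\cite{IH} starts from the standard Gaussian and has the double-well target $\Ue=kq^4-q^2$, with $k>0$. This potential has three critical points. By Theorem~\ref{thm:rigid}, no protocol gives zero variance with a constant final mass. Theorem~\ref{thm:zero} gives zero variance for every $\tau$, with
\begin{equation}
T=F_{\rm end}^{-1}\circ F_{\rm init},\qquad M(T(q))=\left[\frac{f_{\rm end}(T(q))}{f_{\rm init}(q)}\right]^2.
\end{equation}
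Here $f$ and $F$ denote the equilibrium densities and their distribution functions.

The two-dimensional Gaussian mixture and the 16-dimensional mixture of Ref.~\cite{IH} have smooth, positive, bounded densities. Theorem~\ref{thm:zero} therefore applies to them for any number and arrangement of peaks, whether or not the process resembles a collection of parallel transports.

\section{Concluding remarks}
We have shown that zero variance with deterministic virtual trajectories is not confined to harmonic wells. With a sign-changing inverse mass and a position-dependent final mass, it is attainable for all smooth, normalizable potentials that are bounded below. The protocol is smooth on a closed time interval, and the work is exact on every trajectory.

Like a perfect escorting field, our protocol is built from information that already determines $Z$. We have not bounded the cost of finding or integrating it, and its potential may grow and oscillate rapidly at large $|q|$. The construction also uses backward drifts in an essential way. We do not know whether Theorem~\ref{thm:zero} holds with $a(t)>0$.

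\appendix
\section{Product formula for a nested bracket}\label{app:word}
High-order commutator formulas are standard \cite{CW2013}. High-order products of shears, completed by one general Hamiltonian correction, also appear in Ref.~\cite{Seifert2026}. We need a version that respects supports.

Let $\mathcal L$ be a homogeneous Lie polynomial of degree three in $A_1,\dots,A_8$. Call some of the variables \emph{marked}, and assume that $\mathcal L$ vanishes when they are all set to zero. For every $r\ge3$ there is a finite word $w_r=\prod_j\exp(\alpha_jA_{i_j})$, with real $\alpha_j$, that has two properties:
\begin{itemize}
\item $w_r=\exp\mathcal L$ as formal series, modulo terms of degree greater than $r$;
\item when the marked letters are deleted, the remaining letters cancel identically.
\end{itemize}

Indeed, an iterated group commutator of $j$ letters gives the exponential of any multiple of a nested bracket of degree $j$, modulo higher terms. Correcting the error degree by degree gives a word $w$ with the first property. Let $w^0$ be $w$ with its marked letters deleted. Setting the marked variables to zero shows that $w^0=1$ modulo degree greater than $r$. Thus $w_r=w(w^0)^{-1}$ has both properties.

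Now let the $A_i$ be functions with $\|A_i\|_k\le C_k\Lambda^k$ for all $k$, where $\Lambda\ge1$. Use the bracket $\{F,G\}=\partial_qF\cdot\partial_pG-\partial_pF\cdot\partial_qG$. Let $V$ be the composition of the maps $e^{\alpha_j\varepsilon A_{i_j}}$, ordered so that their pullback operators multiply as in $w_r$. Since $[X_A,[X_B,X_C]]=X_{\{A,\{B,C\}\}}$, the maps $V$ and $e^{\varepsilon^3\mathcal L}$ have the same Taylor expansion in $\varepsilon$ through order $r$.

In the coordinates $\Lambda z$, each field $\varepsilon X_{A_i}$ is $\varepsilon\Lambda^2$ times a field whose norms are bounded independently of $\Lambda$. Taylor's formula in $\varepsilon\Lambda^2$ therefore gives
\begin{equation}
\|V-e^{\varepsilon^3\mathcal L}\|_r\le B_r|\varepsilon\Lambda^2|^{r+1}\Lambda^r\qquad(|\varepsilon|\Lambda^2\le1).
\label{eq:word}
\end{equation}
Here $B_r$ depends only on $r$, $N$, $\mathcal L$, and the constants $C_k$. We enlarge it so that it also exceeds $r$, the length of $w_r$, and $\sum_j|\alpha_j|$.

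\section{Protocol for bounded momenta}\label{app:local}
We prove Proposition~\ref{prop:local}. Conjugation by $z\mapsto cz$ replaces $H$ with $c^2H(z/c;t)$ and preserves the form of Eq.~\eqref{eq:H}. We may therefore assume that $P=1$ and that the Hamiltonian of $\Psi$ is supported in $\{|q|<1,\ |p|<1\}$.

Let $\mathcal G$ be the group of time-one maps of time-dependent Hamiltonians that are $2\pi$-periodic in each $p_i$ and vanish for large $|q|$. Let $E_0\in\mathcal G$ be the periodic extension of $\Psi^{-1}$. Set
\[
d=2N+2,\qquad k_*=42d,\qquad \lambda_{n+1}=\lambda_n^{3/2},\qquad R_n=2-2^{-n},
\]
where $\lambda_0\ge2$ is a large constant depending only on $N$. Constants $C$ and $C_k$ below are independent of $n$ and $\lambda_0$. Note that $2^n\le\lambda_n$ and $2^{nk}\le C_k\lambda_n$.

We construct maps $E_n=\id+u_n\in\mathcal G$ such that
\begin{equation}
u_n=0\ \text{ for }|q|\ge R_n,\qquad \|u_n\|_1\le\lambda_n^{-20d},\qquad 1+\|u_n\|_{k_*}\le\lambda_n^{3d}.
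\label{eq:ind}
\end{equation}
We may assume this for $n=0$. Indeed, dividing time writes $\Psi$ as a finite product of maps arbitrarily $C^{k_*}$-close to the identity. Each preserves $\{|p|\le1\}$, so they can be treated separately.

We use the following standard estimates. If $\|G\|_2\le1$, then
\begin{equation}
\|e^G-\id\|_k\le C_k\|G\|_{k+1},\qquad \|e^G-\id-X_G\|_0\le C\|G\|_2^2.
\label{eq:flow}
\end{equation}
If $\id+v$ is a composition of any number of maps $\id+v_j$ with $\sum\|v_j\|_1\le1$, then
\begin{equation}
\|v\|_k\le C_k\sum\|v_j\|_k,\qquad \Bigl\|v-\sum v_j\Bigr\|_0\le C\Bigl(\sum\|v_j\|_1\Bigr)^2.
\label{eq:comp}
\end{equation}
The $C^0$ bounds follow from the mean value theorem. The $C^k$ bounds follow by Gronwall's inequality from $\|f\circ(\id+v)\|_k\le C_k(\|f\|_k+\|f\|_1\|v\|_k)$, which holds for bounded $\|v\|_1$ \cite{Hamilton1982}. We also use the interpolation inequality $\|u\|_1\le C_k\|u\|_0^{1-1/k}\|u\|_k^{1/k}$.

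\subsection{Fourier modes of the error}
Assume Eq.~\eqref{eq:ind}, and write $\lambda=\lambda_n$ and $u_n=(u^q,u^p)$. Since $E_n\in\mathcal G$, Cartan's formula gives $E_n^*(q\cdot dp)-q\cdot dp=dF$, with $F$ periodic in $p$ and zero for large $|q|$. The function $G=F-q\cdot u^p$ has the same two properties, and
\[
dG=u^q\cdot dp-u^p\cdot dq+u^q\cdot du^p.
\]
It follows that $G=0$ for $|q|\ge R_n$ and that
\begin{equation}
\|X_G-u_n\|_0\le C\|u_n\|_1^2,\qquad \|G\|_k\le C_k\|u_n\|_k\quad(k\ge1).
\label{eq:G}
\end{equation}

Choose $\chi(q)$ equal to one on $|q|\le R_n$, supported in $|q|<R_n+2^{-n-2}$, and satisfying $\|\chi\|_k\le C_k2^{nk}$. Expanding $G$ on $[-\pi,\pi]^{2N}$ and using $G=\chi G$, we obtain
\[
G=\sum_{\kappa\in\mathbb Z^{2N}}G_\kappa,\qquad G_\kappa=c_\kappa\chi(q)\cos(\kappa\cdot z+\theta_\kappa),\qquad |c_\kappa|\le C_k(1+|\kappa|)^{-k}\|u_n\|_k.
\]
Summation gives, for $k\ge1$ and $k\ge d$ respectively,
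\begin{equation}
\sum_{|\kappa|\le\lambda}\|G_\kappa\|_{k+1}\le C_k\lambda^d\|u_n\|_k,\qquad
\sum_{|\kappa|>\lambda}\|G_\kappa\|_1\le C_k\lambda^{d-k}\|u_n\|_k.
\label{eq:sums}
\end{equation}

\subsection{Correction of one mode}
Let $b_n$ be the largest integer $b\in[1,n+1]$ with $\|u_n\|_1\le\lambda^{-12(b+1)^2}$. It exists because $20d\ge48$. Put $s=\lambda^{-b_n}$, $\Lambda=\lambda/s$, and $y=q+sp$. Fix a smooth $\zeta$ on $\R^N$ equal to one on the ball of radius $5$ and supported in the ball of radius $6$.

For $\kappa=(\xi,\ell)$ with $|\kappa|\le\lambda$, we define a product $V_\kappa$ of kicks and drifts. If $\ell=0$, it is the single kick $e^{-G_\kappa}$, which we count as a marked letter with $\varepsilon^3=c_\kappa$. Otherwise choose $i$ with $\ell_i\ne0$, put $\omega=(\xi-\ell/s)\cdot q+\theta_\kappa$, and set
\[
f_1=\chi\cos\omega,\quad f_2=-\chi\sin\omega,\quad g_1=\cos(\ell\cdot y/s),\quad g_2=\sin(\ell\cdot y/s).
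\]
We have $\{q_if_j,g_j\}=q_i\{f_j,g_j\}+f_j\partial_{p_i}g_j$, and $\zeta=1$ near the support of $\chi$. Together with Eq.~\eqref{eq:echo}, this gives
\begin{align}
\mathcal L&:=\sum_{j=1}^2\Bigl(\{\zeta(q)q_i,\{q_if_j,g_j\}\}-\{\tfrac12\zeta(q)q_i^2,\{f_j,g_j\}\}\Bigr)\nonumber\\
&=\sum_{j=1}^2f_j\,\partial_{p_i}^2g_j=-\ell_i^2\chi\cos(\kappa\cdot z+\theta_\kappa).
\end{align}
This is one fixed Lie polynomial in eight functions. All eight are periodic in $p$ and have norms at most $C_k\Lambda^k$. We mark the four functions $f_j$ and $q_if_j$.

Take $\varepsilon^3=c_\kappa/\ell_i^2$, so that $\varepsilon^3\mathcal L=-G_\kappa$. For large $\lambda_0$,
\begin{equation}
|\varepsilon|\le C\|u_n\|_1^{1/3}\le\Lambda^{-3(b_n+1)}\le\Lambda^{-6}.
\label{eq:eps}
\end{equation}
Let $r_n$ be the largest $r$ with $B_r\le\lambda_n$. Then $r_n\to\infty$, and $r_n\ge k_*$ if $\lambda_0$ is large. Let $V_\kappa$ be the product of Appendix~\ref{app:word} of order $r_n$. Equations~\eqref{eq:word} and \eqref{eq:eps} give
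\begin{equation}
\|V_\kappa-e^{-G_\kappa}\|_{r_n}\le\lambda^{-r_n}.
\label{eq:V}
\end{equation}
Define $E_{n+1}=\bigl(\prod_{|\kappa|\le\lambda}V_\kappa\bigr)E_n$, with the factors in any order.

\subsection{Convergence}
By the cancellation property, $V_\kappa$ is a product of conjugates of marked letters. The conjugating maps commute with translations by the periods and move points by bounded amounts. Hence $E_{n+1}\in\mathcal G$.

By Eqs.~\eqref{eq:ind} and \eqref{eq:eps}, $|\varepsilon|\Lambda\le|\varepsilon|^{5/6}\le C\lambda^{-5d}$. The displacements caused by all letters of step $n$ thus add up to at most
\begin{equation}
C\lambda^{2N+1}\lambda^{-5d}\le2^{-n-2}.
\label{eq:disp}
\end{equation}
A point with $|q|\ge R_{n+1}$ therefore never meets the support of a marked function, and the other letters cancel on it. This proves the support condition for $u_{n+1}$.

The $C^1$ norms of $u_n$ and of all $V_\kappa-\id$ have sum at most $C\lambda^d\|u_n\|_1+C\lambda^{d-r_n}\le1$, so Eq.~\eqref{eq:comp} applies. The linear term in that equation is
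\[
(u_n-X_G)+\sum_{|\kappa|>\lambda}X_{G_\kappa}+\sum_{|\kappa|\le\lambda}(V_\kappa-\id+X_{G_\kappa}).
\]
Using Eqs.~\eqref{eq:flow}, \eqref{eq:G}, \eqref{eq:sums}, and \eqref{eq:V}, we find for $d\le k\le r_n$ that
\begin{align}
1+\|u_{n+1}\|_k&\le C_k\lambda^d(1+\|u_n\|_k),\label{eq:high}\\
\|u_{n+1}\|_0&\le C\lambda^{2d}\|u_n\|_1^2+C_k\lambda^{d-k}(1+\|u_n\|_k).\label{eq:low}
\end{align}
For $k=k_*$ the right-hand sides are at most $C\lambda^{4d}$ and $C\lambda^{-38d}$. Interpolation gives $\|u_{n+1}\|_1\le C\lambda^{-38d+1}$. Since $\lambda_{n+1}^{3d}=\lambda^{9d/2}$ and $\lambda_{n+1}^{-20d}=\lambda^{-30d}$, Eq.~\eqref{eq:ind} holds for $n+1$ when $\lambda_0$ is large.

The decay is in fact faster than every power of $\lambda_n$. For each fixed $k\ge d$, Eqs.~\eqref{eq:high} and \eqref{eq:low} hold for all large $n$. By the first, the quantity $\lambda_n^{-3d}(1+\|u_n\|_k)$ is eventually multiplied by at most $C_k\lambda_n^{-d/2}$ at each step, so it is bounded.

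Suppose that $\|u_n\|_1=O(\lambda_n^{-\nu})$ for some $\nu\ge20d$. Equation~\eqref{eq:low} with large $k$ gives $\|u_{n+1}\|_0=O(\lambda_n^{-1.9\nu})$. Interpolation with large $k$ then gives
\[
\|u_{n+1}\|_1=O(\lambda_n^{-1.8\nu})=O(\lambda_{n+1}^{-1.2\nu}).
\]
By repetition, the bound holds for every $\nu$. In particular, $b_n\to\infty$.

\subsection{Assembly of the protocol}
The product of the words in the first $n$ steps is $E_nE_0^{-1}$, which tends to $\Psi$ on $\{|p|\le1\}$. To obtain compactly supported potentials, replace every $g_j$ with $\zeta(y)g_j$. The bound \eqref{eq:disp} persists, so all letters together move any point by at most $1/2$.

This replacement does not affect initial states with $|p|\le1$. If $|q|\le3$, then $|y|\le5$ throughout, and the cutoff is not felt. If $|q|>3$, no marked letter acts, and both versions of each word fix the point.

Each letter is now a kick $K_f$ or a product $D_{-s}K_fD_s$, with $f$ supported in $|q|\le6$ and $\|f\|_k\le C_k\lambda|\varepsilon|\Lambda^k$. Step $n$ has at most $C\lambda^{2N+1}$ kicks and drifts. Give them equal shares of the interval $[1-2^{-n},1-2^{-n-1}]$, so that each lasts at least $\lambda^{-d}/C$. Realize each with a rescaled copy of one smooth, compactly supported pulse of integral one. On this interval, Eq.~\eqref{eq:eps} gives
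\[
\|a\|_k+\|U\|_k\le C_k\lambda^{d(k+1)}\bigl(\lambda^{-b_n}+\lambda\Lambda^{k-3(b_n+1)}\bigr),
\]
where time derivatives are included. Since $b_n\to\infty$, this tends to zero for every $k$. Hence $a$ and $U$ extend smoothly and flatly to $t=1$.

The vector field is globally Lipschitz, so its flow is complete and its final map is the limit of the partial products. The drifts occur in opposite pairs, so $\int a\,dt=0$. This proves Proposition~\ref{prop:local}.

\section{Zero variance for a constant final mass}\label{app:rigid}
We prove Theorem~\ref{thm:rigid}. A linear point transformation reduces $M$ to $I$. By continuity, $W$ is constant everywhere. After adding a constant to the target potential $U$, we thus have $H_1\circ\Phi=H_0$ for $H_1=|p|^2/2+U(q)$ and a canonical transformation $\Phi$. Therefore $H_1$ has compact sublevel sets and exactly one critical point, where it takes its minimum value zero. This proves the first assertion.

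Let $U$ be even, so that the critical point is the origin. The flow $\psi_t$ of $H_1$ is conjugate to that of $H_0$. Hence $\psi_{2\pi}=\id$, $\psi_\pi'(0)=-I$, and the Hessian satisfies $\nabla^2U(0)=I$. Since $\psi_t$ commutes with $z\mapsto-z$, the map $\iota=-\psi_\pi$ is an involution. It is an isometry of the metric $g+\iota^*g$, where $g$ is Euclidean, and it fixes the origin with derivative $I$. Thus $\iota=\id$, and every trajectory satisfies $q(\pi)=-q(0)$.

Differentiate this identity with respect to $p(0)$. It shows that, along every trajectory, the operator $-d^2/dt^2-\nabla^2U(q(t))$ on $[0,\pi]$ with Dirichlet conditions has a kernel of dimension exactly $N$. Its eigenvalues depend continuously on the initial state, so the number of negative ones is constant. At the origin this number is zero. Testing with $\sin t$ in each coordinate direction gives
\[
\int_0^\pi\sin^2t\;\Delta U(q(t))\,dt\le N\pi/2.
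\]

As in Green's theorem on Wiedersehen surfaces \cite{Green1963}, we average this inequality over an invariant measure. With the weight $\max(e^{-H_1}-e^{-h},0)$, an integration by parts in $q$ gives $\int_{H_1<h}|\nabla U|^2e^{-H_1}dz\le N\int e^{-H_1}dz$. Letting $h\to\infty$, we find that the target density $f\propto e^{-U}$ has Fisher information
\begin{equation}
\mathcal I=\int|\nabla\log f|^2f\,dq\le N.
\label{eq:fisher}
\end{equation}

Since $\Phi$ preserves volume, $\int e^{-H_1}dz=(2\pi)^N$, and the equilibrium mean of $H_1$ is $N$. Removing the kinetic contributions gives $\int f\log f\,dq=-\frac N2-\frac N2\log2\pi$. Moreover, a trajectory starting at rest at $q$ reaches $-q$ in time $\pi$ with speed at most $\sqrt{2U(q)}$. Thus $U(q)\ge2|q|^2/\pi^2$, and $f$ has a finite second moment.

For such densities, the Gaussian logarithmic Sobolev inequality \cite{Gross1975} reads
\[
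\int f\log f\,dq\le\tfrac12\mathcal I-N-\tfrac N2\log2\pi,
\]
with equality only for translates of the standard Gaussian \cite{Carlen1991}. Equation~\eqref{eq:fisher} forces equality, so the target is Gaussian.

\section{Bound on the rotation angle}\label{app:twist}
We prove Proposition~\ref{prop:twist}, with $\tau=1$. The maps $\psi_t=\phi_t-\phi_t(0)$ preserve area and fix the origin, and $\psi_1=\Phi$. In the strip $|q|\le2$, their trajectories satisfy $|\dot q|\le C|p|$ and $|\dot p|\le C|q|$. The polar angle therefore changes at a bounded rate there.

Fix $r\ge1$, and let $\mathcal D$ be the closed disk of radius $r$ about the origin. The box $\{|q|\le1,\ |p|\le r^2\}$ has larger area than $\psi_t(\mathcal D)$. It therefore contains a radial segment $\gamma_t$ that runs inside $\psi_t(\mathcal D)$ from the origin to a first boundary point $\psi_t(z_t)$. Let $x(t)$ be the total change of polar angle along the trajectory of $z_t$ during $[0,t]$. Then $x(0)=0$. Also $x(1)-\vartheta(r^2)$ is a multiple of $2\pi$, which is independent of $r$ because the total change of angle is continuous on the punctured plane.

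There is a $c>0$, independent of $r$, such that trajectories starting in the box stay in the strip, and turn by less than one radian, for a time $c/r^2$. Let $0\le t'-t\le c/r^2$, and pass to the universal cover of the punctured plane. Lift $\gamma_t$ at an angle $\alpha$. Its image at time $t'$ has angles in $(\alpha-1,\alpha+1)$. Take two lifts of $\gamma_{t'}$ at angles $\alpha_\pm$ with $1\le\pm(\alpha_\pm-\alpha)\le1+2\pi$.

These three disjoint arcs cross the lift of $\psi_{t'}(\mathcal D)$ from the puncture to the boundary. Near the puncture, the first lies between the other two. By the Jordan curve theorem, their endpoints have the same order along the boundary. Pulling the endpoints back to time zero gives
\[
\alpha_--x(t')<\alpha-x(t)<\alpha_+-x(t').
\]
Hence $|x(t')-x(t)|\le1+2\pi$. Summing over $O(r^2)$ time intervals gives $x(1)=O(r^2)$, as claimed.

\end{document}
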